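\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}

\title{The Price of General Utilities in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Reinforcement Learning (RL) with general utilities, the objective is a non-linear function of the occupancy measure. Its policy gradient is that of Linear RL, with a reward that depends on the unknown occupancy, and it has been suggested that this dependence costs only a constant factor. We determine the cost in large state spaces. The agent has a simulator and knows $d$ distributions over state-action pairs, some mixture of which is the occupancy measure of an optimal policy. Nothing else is assumed about the dynamics, the Q-values or the other policies. For a fixed discount factor, we prove that the sample complexity of Linear RL is $\tilde\Theta(d/\epsilon^2)$, whatever the number $S$ of states, and that of Convex RL is $\tilde\Theta((d+\sqrt{dS})/\epsilon^2)$. The latter rate is attained by a single-loop actor-critic algorithm. For large $S$, it reaches a globally near-optimal policy with fewer samples than are needed to evaluate the utility of one given policy. The dependence $\sqrt S$ is also tight for non-convex Lipschitz utilities.
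\end{abstract}

\section{Introduction}
The expected return of a policy is a linear function of its occupancy measure \cite{Puterman}, so we call the usual problem Linear RL. Apprenticeship learning \cite{Abbeel} and pure exploration \cite{Hazan} optimize non-linear functions of this measure. They are instances of RL with general utilities, which is called Convex RL when the function is convex \cite{Zhang,Zahavy}.

Kumar, Wang, Levy and Mannor \cite{Kumar} extended the policy gradient theorem \cite{Sutton} to this setting. The reward is replaced by the gradient of the utility at the current occupancy measure, which they proposed to learn by bootstrapping. They argued that this is no harder than learning Q-values, and expected to match Linear RL up to a constant factor. In a large state space, however, even estimating the entropy of a distribution takes $\Omega(S/\log S)$ samples \cite{Valiant}. Later works avoid this cost by assuming low-rank dynamics, or a model for the occupancy measure of every iterate.

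We assume only a model of the \emph{solution}: one optimal occupancy measure is a mixture of $d$ known distributions. This is the counterpart, for occupancy measures, of assuming that the optimal Q-value is linear in $d$ features. With a simulator and a fixed discount factor, we prove the following bounds on the number of samples needed for accuracy $\epsilon$, up to logarithmic factors.
\begin{center}
\begin{tabular}{lll}
Utility & Upper bound & Lower bound (Theorem \ref{thm:lower})\\ \hline
Linear & $d/\epsilon^2$ (Theorem \ref{thm:linear}) & $d/\epsilon^2$\\
Convex, Lipschitz & $(d+\sqrt{dS})/\epsilon^2$ (Theorem \ref{thm:convex}) & $(d+\sqrt{dS})/\epsilon^2$\\
Lipschitz & $d(d+\sqrt{dS})/\epsilon^2$ (Theorem \ref{thm:nonconvex}) & $d\sqrt S/\epsilon^2$
\end{tabular}
\end{center}
The middle row is our main result. Convex RL costs a factor $1+\sqrt{S/d}$ more than Linear RL. So the expectation in \cite{Kumar} is correct, up to logarithms, when the model is as large as the state space, and fails for every algorithm when it is much smaller. Yet the full cost of estimating an occupancy measure is never needed.

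\section{Background and Notations}
\textit{Notations}\quad We write $\Delta_{\mathcal U}$ for the distributions on a finite set $\mathcal U$, and $\Delta_d$ when $\mathcal U=\{1,\dots,d\}$. The state marginal of $m\in\Delta_{\St\times\Ac}$ is $\bar m$. The symbol $\tilde O$ hides logarithmic factors. Throughout, $d\ge2$, $L=\lceil\log_2d\rceil$ and $\epsilon\in(0,1]$.

Consider a finite Markov Decision Process (MDP) with $S=|\St|$ states, actions $\Ac$, discount factor $\gamma$, kernel $P$ and initial distribution $q$. Put $H=1/(1-\gamma)$. The normalized occupancy measure of a stationary policy $\pi$ is
\[
\mu^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\Prob^\pi(s_t=s,a_t=a).
\]
We minimize $f(\mu^\pi)$, where $f:\Delta_{\St\times\Ac}\to\mathbb R$ is known and $1$-Lipschitz for $\|\cdot\|_1$. Let $\gap(\pi)=f(\mu^\pi)-\min_{\pi'}f(\mu^{\pi'})$.

In Convex RL, $f$ is convex and has at each $m$ a subgradient $R(m)$ with $\|R(m)\|_\infty\le1$. Linear RL is the case of constant $R$. Pure exploration, $f(\mu)=\sum_s\bar\mu(s)\log\bar\mu(s)$, is covered after rescaling. Indeed, replacing $x\log x$ on $[0,\epsilon/S]$ by its tangent at $\epsilon/S$ changes $f$ by at most $\epsilon$ and bounds $R$ by $1+\log(S/\epsilon)$.

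The agent does not know $P$ or $q$. A \emph{query} returns one sample from $q$, or from $P(\cdot|s,a)$ at a chosen pair. The agent knows $\psi_1,\dots,\psi_d\in\Delta_{\St\times\Ac}$, which define an occupancy model and a policy for each $\theta\in\Delta_d$:
\[
m_\theta=\sum_i\theta_i\psi_i,\qquad \pi_\theta=\pi_{m_\theta},\qquad\text{where }\pi_m(a|s)=\frac{m(s,a)}{\bar m(s)}.
\]
We take $\pi_m(\cdot|s)$ uniform if $\bar m(s)=0$. Let $\xi=\|m_{\theta^*}-\mu^*\|_1$ be the least distance between a model $m_{\theta^*}$ and an optimal occupancy measure $\mu^*$. The MDP is \emph{realizable} if $\xi=0$. Even then, $\mu^{\pi_\theta}$ can be far from the whole model when $\theta\ne\theta^*$.

For example, suppose that we must match the known state distribution $\bar\mu_E$ of an expert whose policy is an unknown convex combination of $\pi_1,\dots,\pi_d$. The MDP is then realizable with $\psi_i(s,a)=\bar\mu_E(s)\pi_i(a|s)$, whatever its dynamics.

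\section{Policy Gradient with an Occupancy Model}
A \emph{successor} of $(s,a)$ is a state drawn from $q$ with probability $1-\gamma$, and from $P(\cdot|s,a)$ otherwise. It costs one query. The law of a successor of $(s,a)\sim m$, and the bootstrapping error of $m$, are
\[
\B m=(1-\gamma)q+\gamma\sum_{s,a}m(s,a)P(\cdot|s,a),\qquad \delta_m=\B m-\bar m.
\]
We write $\delta_\theta$ for $\delta_{m_\theta}$. The map $m\mapsto\delta_m$ is affine, is $2$-Lipschitz for $\|\cdot\|_1$, and vanishes on occupancy measures. For a cost vector $c$, let $V^\pi_c(s)=\E^\pi[\sum_t\gamma^tc(s_t,a_t)\mid s_0=s]$.

\begin{lemma}\label{lem:residual}
For every $m\in\Delta_{\St\times\Ac}$ and every $c$, we have $\langle c,\mu^{\pi_m}-m\rangle=\langle V^{\pi_m}_c,\delta_m\rangle$. Consequently, $\|\mu^{\pi_m}-m\|_1\le H\|\delta_m\|_1$.
\end{lemma}
\begin{proof}
Averaging the Bellman equation of $V=V_c^{\pi_m}$ over $\bar m$ gives
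\[
\langle V,\bar m\rangle=\langle c,m\rangle+\langle V,\B m\rangle-(1-\gamma)\langle V,q\rangle,
\]
and $(1-\gamma)\langle V,q\rangle=\langle c,\mu^{\pi_m}\rangle$. For the second claim take $c=\operatorname{sign}(\mu^{\pi_m}-m)$, so that $\|V\|_\infty\le H$.
\end{proof}

Given a cost $c$ and a critic $V:\St\to\mathbb R$, define a direction $g\in\mathbb R^d$ by
\begin{equation}\label{eq:g}
g_i=\langle c,\psi_i\rangle+\langle V,\delta_{\psi_i}\rangle=\E\big[c(s,a)+V(s')-V(s)\big],
\end{equation}
where $(s,a)\sim\psi_i$ and $s'$ is a successor. Two choices of $(c,V)$ make $-g$ point towards the global optimum.

\begin{theorem}[Policy gradient with an occupancy model]\label{thm:pg}
In Convex RL, the following hold for every $\theta\in\Delta_d$.
\begin{enumerate}
\item[(a)] If $c=R(\mu^{\pi_\theta})$ and $V=V^{\pi_\theta}_c$, then $\langle g,\theta-\theta^*\rangle\ge\gap(\pi_\theta)-3H\xi$.
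\item[(b)] If $c=R(m_\theta)$ and $V$ is arbitrary, then
\[
\langle g,\theta-\theta^*\rangle\ge\gap(\pi_\theta)+\langle V,\delta_\theta\rangle-H\|\delta_\theta\|_1-(1+2\|V\|_\infty)\xi.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\langle g,\theta\rangle=\langle c,m_\theta\rangle+\langle V,\delta_\theta\rangle$. Since $\|\delta_{\theta^*}\|_1\le2\xi$, we also have
$\langle g,\theta^*\rangle\le\langle c,\mu^*\rangle+(1+2\|V\|_\infty)\xi$.
In case (a), Lemma \ref{lem:residual} gives $\langle g,\theta\rangle=\langle c,\mu^{\pi_\theta}\rangle$, and convexity gives $\langle c,\mu^{\pi_\theta}-\mu^*\rangle\ge\gap(\pi_\theta)$. In case (b), convexity and Lemma \ref{lem:residual} give
$\langle c,m_\theta-\mu^*\rangle\ge f(m_\theta)-f(\mu^*)\ge\gap(\pi_\theta)-H\|\delta_\theta\|_1$.
\end{proof}

Up to an additive constant, the direction in (a) is the policy gradient formula of \cite{Kumar} with states weighted by $\bar m_\theta$ in place of $\bar\mu^{\pi_\theta}$. It needs the subgradient at the true occupancy measure. The direction in (b) needs only the subgradient at the model, which is known, and a critic that is correlated with $\delta_\theta$.

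\section{Policy Gradient with Rollouts}
We update $\theta$ by mirror descent. The step size of a coordinate is raised slightly whenever its running maximum doubles. This will control the size of a replay buffer in Section \ref{sec:alg}. Let $\theta_1$ be uniform, let $\kl(a,b)=a\log(a/b)-a+b$, and put
\[
k_{t,i}=\Big\lfloor\log_2\big(d\max_{t'\le t}\theta_{t',i}\big)\Big\rfloor,\qquad w_{t,i}=\frac{2-k_{t,i}/L}{\eta}\in\Big[\frac1\eta,\frac2\eta\Big].
\]
Given an estimate $\hat g_t$, the update is
\begin{equation}\label{eq:update}
\theta_{t+1}=\arg\min_{\theta\in\Delta_d}\ \langle\hat g_t,\theta\rangle+\sum_iw_{t,i}\kl(\theta_i,\theta_{t,i}).
\end{equation}
That is, $\theta_{t+1,i}=\theta_{t,i}\exp(-(\hat g_{t,i}+z)/w_{t,i})$ for a normalizing scalar $z$.

\begin{lemma}\label{lem:actor}
Suppose $\eta\|\hat g_t\|_\infty\le1$ for all $t$, and let $W=\sum_i\max_{t\le T}\theta_{t,i}$. Then
\[
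\sum_{t=1}^T\Big(\langle\hat g_t,\theta_t-\theta^*\rangle-\eta\sum_i\theta_{t,i}\hat g_{t,i}^2\Big)+\frac{W}{4\eta L}\le\frac{3L}{\eta}.
\]
\end{lemma}
The proof is in Appendix \ref{app:actor}.

Say that $f$ has \emph{unbiased costs} if, for any policy $\pi$, we can use $O(H)$ expected queries to draw a vector $\hat c$ with $\|\hat c\|_\infty\le1$ and mean $R(\mu^\pi)$. Linear utilities have this property. So does $\frac12\|\mu-\mu_E\|_2^2$, with $\hat c=\mathbf 1_x-\mu_E$ and $x\sim\mu^\pi$. Let $C=\sum_{s,a}\max_i\psi_i(s,a)$, which is at most $d$.

\begin{theorem}[Linear RL]\label{thm:linear}
If $f$ is convex with unbiased costs, then $O(CH^3\log d/\epsilon^2)$ expected queries suffice to find $\hat\pi$ with $\E\gap(\hat\pi)\le2\epsilon+3H\xi$.
\end{theorem}
\begin{proof}
Let $\nu=\max_i\psi_i/C$. At step $t$, draw $\hat c$ for $\pi_{\theta_t}$, a pair $(s,a)\sim\nu$ and a successor $s'$. From each of $s$ and $s'$, follow $\pi_{\theta_t}$ for $k$ steps, where $\Prob(k=j)=(1-\gamma)\gamma^j$, and let $\hat V$ be $H\hat c(s_k,a_k)$. Set
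\[
\hat g_{t,i}=\frac{\psi_i(s,a)}{\nu(s,a)}\big(\hat c(s,a)+\hat V(s')-\hat V(s)\big).
\]
Given the past, this is unbiased for the direction in Theorem \ref{thm:pg}(a). Moreover, $|\hat g_{t,i}|\le3HC$ and $\E\hat g_{t,i}^2\le9H^2C$. Run \eqref{eq:update} with $\eta=\epsilon/(9H^2C)$ for $T=\lceil3L/(\eta\epsilon)\rceil$ steps, and return a uniformly random iterate. By Lemma \ref{lem:actor}, its expected gap is at most $3L/(\eta T)+9\eta H^2C+3H\xi$. Each step uses $O(H)$ expected queries.
\end{proof}

The theorem also covers signed features. Suppose that $\mu^*$ lies in a known linear space, and that the set $\mathcal M$ of distributions in this space spans $k$ dimensions. A basis $b_1,\dots,b_k\in\mathcal M$ of maximal volume represents every element of $\mathcal M$ with coefficients in $[-1,1]$ \cite{Awerbuch}. Together with the usual volume bound, this gives
\begin{equation}\label{eq:span}
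m\le b_1+\dots+b_k\ \text{ for all }m\in\mathcal M,\qquad \mathcal M\text{ has an $r$-net of size at most }(3/r)^k
\end{equation}
in $\|\cdot\|_1$, for $r\le1$. Taking an $(\epsilon/H)$-net as the $\psi_i$ gives $C\le k$, so $\tilde O(k^2H^3/\epsilon^2)$ queries suffice. In contrast, linearity of the optimal Q-value can leave the query complexity exponential \cite{Weisz}.

\section{Bootstrapping with a Sparse Critic}
For a general convex utility we use Theorem \ref{thm:pg}(b). We build the critic from $n$ stored successors, where $n$ may be far smaller than $S$. A fresh successor coincides with a stored one with probability about $n/S$, so $T$ steps produce about $nT/S$ coincidences. The actor needs about $d$ of them, which suggests $n\approx T\approx\sqrt{dS}$.

Such a critic is far from $\operatorname{sign}(\delta_\theta)$. The next lemma shows that it is still correlated with $\delta_\theta$, even after subtracting a penalty for its second moment. No bound on the unknown distribution $y$ is needed.

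\begin{lemma}\label{lem:critic}
Let $y,b\in\Delta_\St$, $\beta\ge80$, $n\ge S/\beta$ and $\kappa=1/3000$. Let $X(s)$ be independent Poisson variables with means $ny(s)$, and define
\begin{equation}\label{eq:critic}
v(s)=\min\Big\{\beta,\ \frac{X(s)/n-b(s)}{b(s)+1/S}\Big\}\in[-1,\beta].
\end{equation}
Then $G=\langle v,y-b\rangle-\frac1{4\beta}\langle v^2,y+b\rangle$ satisfies
\[
\E\exp\Big(\kappa n\big(\tfrac1{16}\|y-b\|_1^2-G\big)\Big)\le\exp(21S/\beta).
\]
\end{lemma}
The proof is in Appendix \ref{app:critic}.

We cannot afford $n$ new samples each time $\theta$ moves, so one buffer must serve all $\theta$. Put
\begin{equation}\label{eq:params}
\tau=\frac\epsilon H,\qquad M=\Big\lceil\frac{3\beta d}{\tau^2}\Big\rceil,\qquad n=\frac{d\log(M+1)+21S/\beta}{\kappa\tau^2}.
\end{equation}
The \emph{buffer} consists of $d$ independent Poisson processes of rate $n$ on $[0,1]$. Each point of process $i$ carries an independent state with law $\B\psi_i$. The buffer is generated lazily, and a point costs one query when it is first revealed.

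Fix a rule that rounds $\theta$ to a point $\tilde\theta$ of $\Gamma=\Delta_d\cap M^{-1}\mathbb Z^d$ with $\|\tilde\theta-\theta\|_\infty\le1/M$. Let $X(s)$ count, over all $i$, the points of process $i$ that lie in $[0,\tilde\theta_i]$ and carry the state $s$. The critic $v_\theta$ is \eqref{eq:critic} with these counts and $b=\bar m_{\tilde\theta}$. Write
\[
G_\theta(v)=\langle v,\delta_\theta\rangle-\frac1{4\beta}\langle v^2,\B m_\theta+\bar m_\theta\rangle.
\]

\begin{lemma}\label{lem:uniform}
There is a function $Z$ of the buffer with $\E Z\le2\tau^2$ such that
\[
G_\theta(v_\theta)\ge\tfrac1{16}\|\delta_\theta\|_1^2-Z\qquad\text{for all }\theta\in\Delta_d.
\]
\end{lemma}
\begin{proof}
For $\theta\in\Gamma$, the counts are independent Poisson variables with means $n\B m_\theta(s)$. Let $Z_0$ be the maximum of $\|\delta_\theta\|_1^2/16-G_\theta(v_\theta)$ over $\Gamma$. Lemma \ref{lem:critic} gives $\E e^{\kappa nZ_0}\le(M+1)^de^{21S/\beta}$, so $\E Z_0\le\tau^2$ by Jensen's inequality.

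For fixed $v$ with $\|v\|_\infty\le\beta$, the function $G_\theta(v)$ is linear in $\theta$, with coefficients at most $5\beta/2$ in absolute value. The function $\|\delta_\theta\|_1^2/16$ is $\frac12$-Lipschitz for $\|\cdot\|_1$. Since $v_\theta=v_{\tilde\theta}$, rounding costs at most $3\beta d/M\le\tau^2$. Take $Z=Z_0+\tau^2$.
\end{proof}

\section{Algorithm}\label{sec:alg}
Algorithm \ref{alg:main} combines this critic with the update \eqref{eq:update}. Revealing the whole buffer would cost about $dn$ queries. The algorithm reveals about $nW$ points, and Lemma \ref{lem:actor} will show that $\E W=O(\log^2d)$.

\begin{algorithm}[h]
\caption{Actor-critic with a sparse critic for Convex RL}\label{alg:main}
\begin{algorithmic}
\State Given $\epsilon$ and $\beta\ge80$, define $M$ and $n$ by \eqref{eq:params}, and let $\theta_1$ be uniform.
\State Set $\lambda=H^2/\epsilon$, $\eta=1/(12d\lambda\beta)$ and $T=\lceil3L/(\eta\epsilon)\rceil$.
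\For{$t=1,\dots,T$}
\State For each $j$, reveal the part of process $j$ in $[0,\tilde\theta_{t,j}]$ that has not been revealed yet.
\State Draw $i$ uniformly from $\{1,\dots,d\}$, a pair $(s,a)\sim\psi_i$, and a fresh successor $s'$.
\State Set $\hat g_{t,i}=d\big[R(m_{\theta_t})(s,a)+\lambda v_{\theta_t}(s')-\lambda v_{\theta_t}(s)\big]$, and $\hat g_{t,j}=0$ for $j\ne i$.
\State Compute $\theta_{t+1}$ by \eqref{eq:update}.
\EndFor
\State Return $\hat\pi=\pi_{\theta_t}$ for a uniformly random $t\le T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convex RL]\label{thm:convex}
If $\xi\le\epsilon^2/(\beta H^2)$, then Algorithm \ref{alg:main} satisfies $\E\gap(\hat\pi)\le11\epsilon$, and its expected number of queries is
\[
O\Big(\frac{H^2\log^2d}{\epsilon^2}\Big(d\beta+\frac S\beta+d\log\frac{d\beta H}{\epsilon}\Big)\Big).
\]
In a realizable MDP, the choice $\beta=80\max\{1,\sqrt{S/d}\}$ gives $\tilde O\big((d+\sqrt{dS})H^2/\epsilon^2\big)$.
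\end{theorem}
\begin{proof}
We have $\|\hat g_t\|_\infty\le3d\lambda\beta\le1/\eta$, so Lemma \ref{lem:actor} applies. Let $\E_t$ condition on the entire buffer, revealed or not, and on the steps before $t$. Write $\theta=\theta_t$ and $v=v_{\theta_t}$. Then $\E_t\hat g_t$ is the direction \eqref{eq:g} with $c=R(m_\theta)$ and $V=\lambda v$. Also,
\[
\eta\,\E_t\sum_i\theta_i\hat g_{t,i}^2\le3\eta d\big(1+\lambda^2\langle v^2,\B m_\theta+\bar m_\theta\rangle\big)\le\epsilon+\frac{\lambda}{4\beta}\langle v^2,\B m_\theta+\bar m_\theta\rangle.
\]
The assumption on $\xi$ gives $(1+2\lambda\beta)\xi\le3\epsilon$. By Theorem \ref{thm:pg}(b) and Lemma \ref{lem:uniform},
\begin{align*}
\E_t\Big[\langle\hat g_t,\theta-\theta^*\rangle-\eta\sum_i\theta_i\hat g_{t,i}^2\Big]
&\ge\gap(\pi_\theta)+\lambda G_\theta(v)-H\|\delta_\theta\|_1-4\epsilon\\
&\ge\gap(\pi_\theta)+\tfrac\lambda{16}\|\delta_\theta\|_1^2-H\|\delta_\theta\|_1-\lambda Z-4\epsilon\\
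&\ge\gap(\pi_\theta)-\lambda Z-8\epsilon.
\end{align*}
The last step uses $\lambda x^2/16-Hx\ge-4H^2/\lambda=-4\epsilon$. Since $\lambda\E Z\le2\epsilon$, Lemma \ref{lem:actor} yields
\[
\E\gap(\hat\pi)+\frac{\E W}{4\eta LT}\le10\epsilon+\frac{3L}{\eta T}\le11\epsilon.
\]
Both terms on the left are non-negative. This proves the bound on the gap, and also
\[
\E W\le44\epsilon\eta LT\le44L(3L+1)\le176L^2.
\]

Each newly revealed interval of the buffer is determined by the data already seen. Given those data, its expected number of points is $n$ times its length. The total revealed length is at most $W+d/M\le W+1$. The expected number of queries is therefore at most $T+n(176L^2+1)$, where $T=\lceil36Ld\beta H^2/\epsilon^2\rceil$.
\end{proof}

Each step evaluates the critic at two states and $R(m_\theta)$ at one pair. For separable utilities such as entropy, no sweep over the state space is needed, provided that the $\psi_i$ can be sampled and that they and their marginals can be evaluated. The parameter $\beta$ trades samples against tolerance to model error.

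Without convexity the dependence on $S$ is unchanged, at the cost of another factor $d$ and an exhaustive search. The proof is in Appendix \ref{app:nonconvex}.

\begin{theorem}[Non-convex utilities]\label{thm:nonconvex}
Let $f$ be $1$-Lipschitz, and let an optimal occupancy measure lie in a known linear space of dimension $d$. Then $\tilde O\big(d(d+\sqrt{dS})H^2/\epsilon^2\big)$ queries suffice to find $\hat\pi$ with $\E\gap(\hat\pi)\le10\epsilon$.
\end{theorem}

\section{Lower Bounds}
In the hard instance, one of $d$ actions leads to the uniform distribution on a large set. The other actions share a hidden bias. The model predicts the uniform distribution for every action, so it is correct for the optimal one. To find that action, the agent must learn something about the bias and then detect its absence.

\begin{theorem}\label{thm:lower}
Let $\gamma\ge1/2$, $d\ge2$, $S\ge3$ and $\epsilon\le10^{-3}$. There are $\psi_1,\dots,\psi_d$ on $S$ states and $d$ actions with the following property. If an algorithm achieves $\E\gap(\hat\pi)\le\epsilon$ on every realizable MDP, then its worst-case expected number of queries on these MDPs is
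\begin{enumerate}
\item[(a)] $\Omega(Hd/\epsilon^2)$ for a linear utility;
\item[(b)] $\Omega\big(H(d+\sqrt{dS})/\epsilon^2\big)$ for the apprenticeship utility $\|\bar\mu-\bar\psi_1\|_1$;
\item[(c)] $\Omega\big(H(d+\sqrt{dS})/\epsilon\big)$ for pure exploration;
\item[(d)] $\Omega\big(Hd\sqrt S/\epsilon^2\big)$ for the non-convex utility $\min_k\|\mu-\psi_k\|_1$.
\end{enumerate}
\end{theorem}
The queries may be adaptive, and $\hat\pi$ need not have the form $\pi_\theta$. The proof is in Appendix \ref{app:lower}.

\section{Discussion}
Gradient methods for general utilities were developed in \cite{Zhang,Kumar,BFH}, and a reduction to a zero-sum game in \cite{Zahavy}. For large state spaces, Barakat et al.\ \cite{Barakat} fit the occupancy measure of each iterate by maximum likelihood. Their global guarantee needs these measures to be realizable, together with a condition on the policy parametrization. Huang, Chen and Jiang \cite{Huang} treat low-rank MDPs with density features, and Lin, Magd and Vaswani \cite{Lin} treat linear MDPs. These works need no resets, but they constrain the dynamics or the non-optimal policies. Theorem \ref{thm:lower} shows that a model of the solution alone cannot give bounds independent of $S$. Van der Laan and Kallus \cite{Laan} use realizability of a single occupancy ratio to evaluate a fixed policy.

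For Linear RL, the closest work is that of Abbasi-Yadkori, Bartlett and Malek \cite{ABM}. They compete with a linear family of occupancy measures, using the transition probabilities \emph{into} a given state. Saddle-point methods that use only a simulator add value features \cite{Chen,Bas}. Theorem \ref{thm:linear} needs neither. Its proof combines the performance difference identity \cite{Kakade}, of which Lemma \ref{lem:residual} is a form, with the method of specialists \cite{Freund}. When the $\psi_i$ are the point masses on $\St\times\Ac$, every MDP is realizable, and Theorem \ref{thm:convex} has the rate of the primal-dual method of Jin and Sidford \cite{Jin} for Linear RL.

Our critic is related to $\chi^2$ statistics for identity testing \cite{Acharya}, and the hidden bias in the lower bound is Paninski's \cite{Paninski}. Raising step sizes to obtain a negative term in a regret bound is an idea used in \cite{Corral}. Here that term pays for the replay buffer.

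Our bounds for Linear and Convex RL are tight in $d$, $S$ and $\epsilon$, up to logarithms. They do not match in the horizon: a factor $H$ remains for Convex RL, and $H^2$ for Linear RL. The exact dependence on $d$ for non-convex utilities, and on $\epsilon$ for pure exploration, also remains open. All our upper bounds use a simulator, and the rate $\sqrt{dS}$ needs the small model error stated in Theorem \ref{thm:convex}.

\appendix
\section{Policy Update}\label{app:actor}
\begin{proof}[Proof of Lemma \ref{lem:actor}]
Let $D_t(\theta',\theta)=\sum_iw_{t,i}\kl(\theta'_i,\theta_i)$, which is a Bregman divergence. The optimality condition in \eqref{eq:update} gives
\[
\langle\hat g_t,\theta_t-\theta^*\rangle\le D_t(\theta^*,\theta_t)-D_t(\theta^*,\theta_{t+1})+\big[\langle\hat g_t,\theta_t-\theta_{t+1}\rangle-D_t(\theta_{t+1},\theta_t)\big].
\]
Put $x_i=\hat g_{t,i}/w_{t,i}\in[-1,1]$. Maximizing the bracket over all non-negative vectors $\theta_{t+1}$ bounds it by
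$\sum_iw_{t,i}\theta_{t,i}(e^{-x_i}-1+x_i)\le\eta\sum_i\theta_{t,i}\hat g_{t,i}^2$.
The other terms sum to at most
\[
D_1(\theta^*,\theta_1)-\frac1{\eta L}\sum_iN_i,\qquad N_i=\sum_{t=2}^T(k_{t,i}-k_{t-1,i})\kl(\theta_i^*,\theta_{t,i}),
\]
and $D_1(\theta^*,\theta_1)\le2\log d/\eta$.

Let $W_i=\max_{t\le T}\theta_{t,i}$. We claim that $N_i\ge(W_i-2/d)/4-\theta_i^*$. If $k_{t,i}$ never increases, then $W_i<2/d$ and the claim is clear. Otherwise $\theta_{t,i}\ge W_i/2$ at its last increase. Minimizing over $b$ shows that $\kl(a,b)-b/2\ge-a\log2\ge-a$, so this one term of $N_i$ is at least $W_i/4-\theta_i^*$. The other terms are non-negative, which proves the claim.

Hence $\sum_iN_i\ge W/4-3/2$. The lemma follows from $2\log d+3/(2L)\le3L$.
\end{proof}

\section{Sparse Critic}\label{app:critic}
\begin{lemma}\label{lem:poisson}
Let $X$ be Poisson with mean $u$, and let $Y=X-u$.
\begin{enumerate}
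\item[(i)] For $a\in[0,1]$, $\E\exp(-a\min\{X,\max(1,u)\})\le\exp(-au/8)$.
\item[(ii)] For $B>0$ with $B\ge u$, $\E\exp\big(\frac1{16}\min\{Y^2/B,|Y|\}\big)\le\exp(u/B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $X$ as a sum of $k=\max(1,\lfloor u\rfloor)$ independent Poisson variables of mean $u/k\le2$. The minimum is at least the number of non-zero summands. Each summand is non-zero with probability at least $u/(4k)$, and $1-e^{-a}\ge a/2$. So the expectation is at most $(1-au/(8k))^k$.

(ii) Let $U=\min\{Y^2/B,|Y|\}$. Since $e^x\le1+xe^x$, it suffices to prove $\E[Y^2e^{U/16}]\le16u$. If $u<1$, this expectation is at most
\[
u^2e^{1/16}+u\sum_{k\ge1}\frac{k^2e^{k/16}}{k!}\le9u.
\]
If $u\ge1$, the Poisson tail bound $\Prob(|Y|\ge x)\le2\exp(-x^2/(2u+2x))$ gives $\Prob(U\ge x)\le2e^{-x/4}$. Hence $\E e^{U/8}\le3$. Also $\E Y^4=u+3u^2\le4u^2$, and Cauchy--Schwarz gives the bound $2\sqrt3\,u$.
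\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:critic}]
Put $\delta=y-b$ and $\rho=b+1/S$, so that $\sum_s\rho(s)=2$. Then $G=\sum_sG_s$ is a sum of independent terms. We fix a state and omit it from the notation:
\[
G_s=v\delta-\frac{(y+b)v^2}{4\beta},\qquad u=ny,\qquad Y=X-u.
\]

\emph{States with $\delta>40\rho$.} Here $\delta\le y\le y+b\le2\delta$. Since $v\in[-1,\beta]$ and $b\le\rho$,
\[
G_s\ge\delta\Big(v-\frac{v^2}{2\beta}\Big)\ge\delta\Big(\frac v2-1\Big)\ge\frac12\min\Big\{\beta\delta,\frac{\delta X}{n\rho}\Big\}-\frac32\delta.
\]
We have $\beta\delta\ge40\beta/S\ge40/n$ and $\beta\delta\ge40y$. Therefore
$nG_s\ge20\min\{X,\max(1,u)\}-\frac32n\delta$.
Lemma \ref{lem:poisson}(i) with $a=20\kappa$, together with $u\ge n\delta$, gives
\begin{equation}\label{eq:heavy}
\log\E e^{-\kappa nG_s}\le-\kappa n\delta.
\end{equation}

\emph{States with $\delta\le40\rho$.} Here $y\le41\rho$ and $y+b\le42\rho$. Put
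\[
t=\delta/\rho\in[-1,40],\qquad \zeta=Y/(n\rho),\qquad h=\min\{\zeta^2/\beta,|\zeta|\},
\]
so that $v=\min\{\beta,t+\zeta\}$. Since $t\le\beta/2$, we have $0\le t+\zeta-v\le(\zeta-\beta/2)_+\le h$. Hence $tv\ge t^2+t\zeta-40h$. Also $|v-t|\le\min\{|\zeta|,2\beta\}$, so $v^2\le2t^2+4\beta h$. Combining these,
\[
G_s\ge\rho\Big(t^2+t\zeta-40h-\frac{21t^2}{\beta}-42h\Big)\ge\rho\Big(\frac{t^2}2+t\zeta-82h\Big).
\]
With $B=\beta n\rho\ge u$, this reads
$nG_s\ge n\rho t^2/2+tY-82\min\{Y^2/B,|Y|\}$.

For $|x|\le1$ we have $\log\E e^{xY}=u(e^x-1-x)\le ux^2$. We apply Cauchy--Schwarz, this bound with $x=-2\kappa t$, and Lemma \ref{lem:poisson}(ii), noting that $164\kappa\le1/16$. Since $u\le41n\rho$, we obtain
\begin{equation}\label{eq:light}
\log\E e^{-\kappa nG_s}\le-\frac{\kappa n\rho t^2}2+2\kappa^2t^2u+\frac u{2B}\le-\frac{\kappa n\delta^2}{4\rho}+\frac{21}\beta.
\end{equation}

\emph{Summing over states.} Let $x_1\le1$ and $x_2$ be the sums of $|\delta|$ over the first and second kinds of states. By Cauchy--Schwarz, the sum of $\delta^2/(4\rho)$ over the second kind is at least $x_2^2/8$. Finally,
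\[
x_1+x_2^2/8\ge(x_1+x_2)^2/16=\|y-b\|_1^2/16.
\]
Adding \eqref{eq:heavy} and \eqref{eq:light} over the states proves the lemma.
\end{proof}

\section{Non-convex Utilities}\label{app:nonconvex}
We use the following result of \cite{DGPP}. Given a known $b\in\Delta_\St$ and $O((\sqrt{S\Lambda}+\Lambda)/\tau^2)$ independent samples from $y$, a test distinguishes $y=b$ from $\|y-b\|_1\ge\tau$ with error probability at most $e^{-\Lambda}$.

\begin{proof}[Proof of Theorem \ref{thm:nonconvex}]
We may assume that the distributions in the given space span it. By \eqref{eq:span}, they are all bounded by $d\nu$ for a known distribution $\nu$, and have an $r$-net $\mathcal N$ of size at most $(3/r)^d$. Put $\tau=\epsilon/H$ and $\Lambda=d\log(3/r)+\log(1/\epsilon)$, and let $n\ge4\Lambda$ be a sufficient sample size for the test. Since $n$ grows only logarithmically in $1/r$, we can take $1/r$ polynomial in $d,S,1/\tau$ with $nr\le\epsilon$.

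Draw $2dn$ pairs from $\nu$, each with a successor. For every $m\in\mathcal N$, keep each pair $(s,a)$ independently with probability $m(s,a)/(d\nu(s,a))$. Given their number, the kept successors are independent samples from $\B m$. There are at least $n$ of them, except with probability $e^{-n/4}$. Test the first $n$ against $\bar m$. Return $\pi_m$ for the accepted $m$ with least $f(m)$, or any policy if none is accepted.

By a union bound, except with probability $2\epsilon$, all tests have enough samples and every $m$ with $\|\delta_m\|_1\ge\tau$ is rejected. Some $m^*\in\mathcal N$ is within $r$ of $\mu^*$, so $\|\delta_{m^*}\|_1\le2r$. Its sample is within total variation distance $nr\le\epsilon$ of a sample from $\bar m^*$. It is therefore rejected with probability at most $2\epsilon$. Outside these events, Lemma \ref{lem:residual} bounds the gap by $H\tau+r\le2\epsilon$. The gap never exceeds $2$, so its expectation is at most $10\epsilon$.
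\end{proof}

\section{Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The instances.} Let $J=\lfloor(S-1)/2\rfloor\ge S/4$ and $h=1-\gamma$. There is an initial state $s_0$, and there are absorbing states $(j,\sigma)$ for $j\le J$ and $\sigma=\pm1$. Any remaining state is absorbing and unreachable. Fix a good action $i$, signs $z^1,\dots,z^d\in\{\pm1\}^J$ and $\alpha\le1/2$. From $s_0$, action $k$ stays with probability $\gamma$, and otherwise moves according to
\[
P((j,\sigma)|s_0,k)=\frac h{2J}\big(1+\alpha\sigma z_j^k\,\mathbf 1\{k\ne i\}\big).
\]
Every policy puts occupancy $\omega=\gamma/(1+\gamma)\in[1/3,1/2]$ on the absorbing states. Writing $\pi(k)=\pi(k|s_0)$,
\[
\bar\mu^\pi(j,\sigma)=\frac\omega{2J}\Big(1+\alpha\sigma\sum_{k\ne i}\pi(k)z_j^k\Big).
\]
Let $\psi_k$ put mass $1-\omega$ on $(s_0,k)$, and mass $\omega/(2J)$ on each pair $((j,\sigma),1)$. Then $\psi_i$ is an occupancy measure.

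In case (a), all signs are $1$, and the cost is $\sigma$ at $(j,\sigma)$ and zero elsewhere. In (b) and (c), all $z^k$ equal one uniformly random $z$. In (d), the $z^k$ are independent and uniform. In every case $\psi_i$ is optimal, so the MDP is realizable. Take $\alpha=\sqrt{192\epsilon}$ in (c), and $\alpha=48\epsilon$ otherwise.

\emph{Reduction to finding $i$.} Let $\hat\imath$ be a most likely action of $\hat\pi$ at $s_0$. We claim that $\hat\imath\ne i$ implies $\gap(\hat\pi)\ge8\epsilon$. Put $x=1-\hat\pi(i)\ge1/2$. In (a) and (b), the gap is $\omega\alpha x\ge\alpha/6$. In (c), Pinsker's inequality bounds it below by $\omega\alpha^2x^2/2\ge\alpha^2/24$. In (d), suppose $\|\mu^{\hat\pi}-\psi_k\|_1<\alpha/6$ for some $k$. The state $s_0$ contributes at least $1-\hat\pi(k)$ to this distance, so $\hat\pi(k)>3/4$ and $k=\hat\imath\ne i$. The absorbing states then contribute at least $\omega\alpha(2\hat\pi(k)-1)\ge\alpha/6$, a contradiction.

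Suppose the algorithm makes at most $Q$ expected queries on every instance. Stop it, with an arbitrary answer, if it tries to exceed $N=\lfloor8Q\rfloor$ queries. By two applications of Markov's inequality, it still finds $i$ with probability at least $3/4$. We may assume that it makes exactly $N$ queries, all at $s_0$. Let $\Prob_i$ be the law of its transcript, including its random seed, averaged over the signs. Let $\Prob_0$ be the law when there is no good action. Since $\sum_i\Prob_0(\hat\imath=i)=1$ and $d\ge2$, the average total variation distance between $\Prob_0$ and $\Prob_i$ is at least $1/4$. Pinsker's and Jensen's inequalities give
\begin{equation}\label{eq:need}
\sum_i\KL(\Prob_0\|\Prob_i)\ge d/8.
\end{equation}

Put $u=Nh\alpha^2$. If the signs are revealed, a query of action $i$ contributes at most $h\alpha^2$ to the $i$-th divergence and nothing to the others. Revealing them can only increase the divergences, so $u\ge d/8$. This proves (a).

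\emph{Cases (b) and (c).} At any time, let $D^k_j$ be the sum of the signs $\sigma$ over the past responses $(j,\sigma)$ to action $k$. Let $D=\sum_kD^k\in\mathbb Z^J$ and $a=\operatorname{artanh}\alpha\le4\alpha/3$. By Bayes' rule, the conditional mean of $z_j$ given the past is $\tanh(aD_j)$ under $\Prob_0$, and $\tanh(a(D_j-D_j^i))$ under $\Prob_i$.

Under $\Prob_0$, the next response is therefore $(j,\sigma)$ with probability $h(1+\sigma x_j)/(2J)$, where $x_j=\alpha\tanh(aD_j)$. Under $\Prob_i$ the same formula holds with $x_j'$ in place of $x_j$. Here $x'_j=0$ if action $i$ is queried, and $x_j'=\alpha\tanh(a(D_j-D_j^i))$ otherwise. Bounding $\KL$ by $\chi^2$, the divergence of this response is at most
\begin{equation}\label{eq:step}
\frac hJ\sum_j\frac{(x_j-x_j')^2}{1-x_j'^2}\le\frac{3h\alpha^4}J\cdot
\begin{cases}\|D\|_2^2&\text{if action $i$ is queried,}\\ \|D^i\|_2^2&\text{otherwise.}\end{cases}
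\end{equation}

Under $\Prob_0$ and given $z$, a query of action $k$ adds to $D^k$ a vector with mean $h\alpha z/J$ and expected squared norm $h$. Splitting $D^k$ into a martingale and its drift shows that, at every time,
\begin{equation}\label{eq:moment}
\E_0\sum_k\|D^k\|_2^2\le2Nh+\frac{2N^2h^2\alpha^2}J=2Nh\Big(1+\frac uJ\Big).
\end{equation}
The same bound holds for $\E_0\|D\|_2^2$. We sum \eqref{eq:step} over $i$ and over the $N$ queries. The chain rule and \eqref{eq:need} give
\[
\frac d8\le\frac{12u^2}J\Big(1+\frac uJ\Big).
\]
Hence $u\ge\min\{J,\sqrt{dJ/192}\}$. We use this bound when $d\le J$, and $u\ge d/8$ when $d>J$. In both cases $u=\Omega(d+\sqrt{dS})$. Since $Q\ge Hu/(8\alpha^2)$, this proves (b) and (c).

\emph{Case (d).} Let $K=\lfloor8N/d\rfloor$, and let $E_i$ be the event that $\hat\imath\ne i$ and action $i$ is queried at most $K$ times. At most $d/8$ actions are queried more than $K$ times. So some $i$ has $\Prob_0(E_i)\ge1-1/d-1/8\ge3/8$, while $\Prob_i(E_i)\le1/4$.

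The response sequences of different actions are now independent, and $E_i$ depends on that of action $i$ only through its first $K$ terms. The laws of these $K$ terms under $\Prob_0$ and $\Prob_i$ therefore have total variation distance at least $1/8$, and divergence at least $1/32$. Put $u'=Kh\alpha^2$. Applying \eqref{eq:step} and \eqref{eq:moment} to $K$ queries of a single action bounds this divergence by $6u'^2(1+u'/J)/J$. Hence $u'=\Omega(\sqrt J)$, and $Q\ge dK/64=\Omega(Hd\sqrt S/\epsilon^2)$.
\end{proof}

\end{document}
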